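# The scalability threshold of data augmentation for crossed and nested hierarchical models with Student-t likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian likelihoods, Gibbs samplers for crossed and nested hierarchical models can have a cost that is linear in the number of observations and parameters. Papaspiliopoulos, Stumpf-Fétizon and Zanella suggested that this persists for other likelihoods, including the Cauchy. We study the question for Student-t likelihoods, which are not log-concave. Hyperparameters are fixed, the Gaussian prior gives each linear predictor a bounded variance, and the data come from the model with at least one degree of freedom. Consider any design with $n$ observations whose leverages are at most $c(\log\log n/\log n)^2$. We prove that, with high probability, the posterior satisfies the Poincaré inequality of the corresponding Gaussian posterior up to a constant. As a result, data augmentation has bounded relaxation time for nested random intercept models, and for well-connected crossed models, once there are $m\ge C(\log n/\log\log n)^2$ observations per level. This order is optimal. For balanced nested random intercept designs and square balanced binary two-factor designs, the relaxation time diverges whenever $m\to\infty$ and $m\le c(\log n/\log\log n)^2$. The upper bounds also cover local centering with exact updates, and some misspecified data.

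## 1 Motivation and objectives

Crossed effects models and nested multilevel models are the basic tools for regression with many categorical inputs. Following Papaspiliopoulos, Stumpf-Fétizon and Zanella [1], we call a sampler *scalable* if its cost per iteration times its relaxation time is $O(\max\{n,p\})$. Here $n$ counts observations and $p$ counts parameters. That article proposes local centering and collapsed Gibbs sampling for crossed models, and sparse linear algebra with data augmentation for nested ones.

The theory in [1] is Gaussian. Its authors expect scalability to come from the conditional independence structure, so that a change of likelihood should cost only a constant factor. For nested models with Cauchy errors, they conjecture that the relaxation time stays small as $n$ and $p$ grow.

Heavy tails are a demanding test of this expectation. The posterior can have many modes. Since the relaxation time is a worst case over all test functions, one deep local mode in one group is enough to make it large.

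We show that the expectation is right when the number of observations per level exceeds a large multiple of

$$m_*(n)=\left(\frac{\log n}{\log\log n}\right)^2,$$

and that it fails below a small multiple. Under the assumptions of Theorems 3 and 4, the relaxation time of data augmentation falls from at least $\exp(c\log n/\log\log n)$ to $O(1)$ as the number of observations per level grows by a constant factor. The positive half follows from a Poincaré inequality that holds for arbitrary designs of small leverage.

Section 2 gives this inequality and its consequences for blocked Gibbs samplers. Sections 3 and 4 give matching upper and lower bounds for crossed and nested models. Section 5 discusses what remains open, and Appendix A contains the proofs.

## 2 Hierarchical models with heavy-tailed likelihoods

For fixed hyperparameters, both model classes have the form

$$\mathcal L(\beta)=\mathcal N(0,V^{-1}),\qquad \eta_j=u_j^{\mathsf T}\beta,\qquad p(y_j\mid\beta)\propto e^{-\rho(y_j-\eta_j)},\qquad j=1,\dots,n, \tag{1}$$

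with $\beta\in\mathbb R^p$. We write $\pi$ for the posterior and $\psi=\rho'$. The Student-t likelihood with $\nu$ degrees of freedom has $\rho(x)=\frac{\nu+1}{2}\log(1+x^2/\nu)$. A fixed error scale can be absorbed by rescaling. Define

$$Q=V+\sum_j u_ju_j^{\mathsf T},\qquad h=\max_j u_j^{\mathsf T}Q^{-1}u_j .$$

Thus $Q$ is the posterior precision under standard Gaussian errors, and $h$ is the largest leverage. We use the following assumptions, with constants $B,\sigma\ge1$.

**(A1)** The function $\rho$ is even and $C^3$, and
$$x\psi(x)\ge \frac{\min\{x^2,1\}}{B},\qquad |\psi(x)|\le \frac{B}{1+|x|},\qquad |\psi'(x)|\le \frac{B}{1+x^2},\qquad |\psi''(x)|\le B.$$

**(A2)** The prior is proper, and $u_j^{\mathsf T}V^{-1}u_j\le\sigma^2$ for all $j$.

**(A3)** The data are $y_j=u_j^{\mathsf T}\beta^*-\varepsilon_j$, where $\beta^*$ is centered Gaussian with covariance at most $BV^{-1}$. The errors are i.i.d. and independent of $\beta^*$. They have a symmetric unimodal density $f(x)\le B/(1+x^2)$, and $\arctan\varepsilon_j$ is distributed as an odd $B$-Lipschitz function of a standard Gaussian.

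Every Student-t likelihood satisfies (A1). Assumption (A3) allows Gaussian errors and Student-t errors with at least one degree of freedom. For the latter, the Lipschitz property of the quantile transform follows from Mills' ratio and the bound $\mathbb P(\varepsilon>x)\le C(1+x)f(x)$ for $x\ge0$. Neither the error law nor the prior variances need to be correctly specified.

Constants $c,C,c_0,n_0,m_0$ are positive and depend only on $\rho,f,B,\sigma$, unless stated otherwise. The values of $c$ and $C$ may change from line to line.

### 2.1 Computational strategy

Let $W_1,\dots,W_M$ be subspaces that span $\mathbb R^p$. The *plain sampler* redraws $\beta$ from $\pi$ conditionally on $\beta \bmod W_l$, for $l=1,\dots,M$ in turn. The subspaces may overlap, which allows the parameterisation to change between updates.

For Student-t likelihoods, the *augmented sampler* first draws independent weights

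$$z_j\mid\beta\sim\operatorname{Gamma}\left(\frac{\nu+1}2,\ \frac{\nu+(y_j-\eta_j)^2}2\right).$$

It then performs the same $M$ updates conditionally on $z$. These updates are Gaussian, since $\beta$ given $z$ is Gaussian with precision $V+\sum_j z_ju_ju_j^{\mathsf T}$.

**Definition 1.** The relaxation time of a sampler with transition operator $P$ is $T=(1-\|P\|)^{-1}$. The norm is taken on the mean-zero functions in $L^2$ of the invariant law.

The definition in [1] uses the geometric rate of convergence, which is at most $\|P\|$. Our upper bounds therefore apply to it. For the augmented sampler with $M=1$ the rate is $\|P\|^2$, so the two definitions agree within a factor of two.

### 2.2 Theoretical analysis

**Theorem 1.** *Assume (A1)–(A3), $n\ge n_0$ and $h\le c_0/m_*(n)$. With probability at least $1-n^{-10}$ over the data,*

$$\operatorname{Var}_\pi(F)\le C\,\mathbb E_\pi\big[\nabla F^{\mathsf T}Q^{-1}\nabla F\big] \tag{2}$$

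*for all locally Lipschitz $F\in L^2(\pi)$.*

The Gaussian posterior satisfies (2) with best constant $1$. Theorem 1 concerns the whole posterior, with no region removed, and it places no separate condition on $p$. The proofs of Theorems 3(b) and 4(b) show that it fails if $c_0$ is replaced by a large constant.

To pass to samplers, let $\Pi_l$ be the $Q$-orthogonal projection on $W_l$, and set

$$g=\lambda_{\min}(\Pi_1+\dots+\Pi_M).$$

Linear test functions show that, for the Gaussian posterior, the random-scan sampler with these blocks has relaxation time at least $M/g$.

**Theorem 2.** *Assume (A1) and (2). Then the plain sampler satisfies $T\le C_M/g$, where $C_M$ also depends on $M$. For Student-t likelihoods, the same holds for the augmented sampler.*

For a bounded number of blocks, a scheme whose random-scan version is fast under Gaussian errors is therefore fast under Student-t errors.

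The proof of Theorem 1 couples two Langevin diffusions. One targets an arbitrary perturbation of $\pi$. The other is a reference that stays where $\pi$ is log-concave. The natural approach is to show that the potential looks convex from a typical position of the reference. With Student-t errors this fails: the restoring force in the tails is of the same order as the random force acting on the reference. We cancel the latter by adding a cross term to the squared distance between the diffusions.

The remaining obstacle is a set of outliers that happen to agree with each other. Lemma 4 controls such sets uniformly over parameter values, and it is there that $m_*(n)$ appears.

### 2.3 Related literature and alternative approaches

Complexity bounds for Gaussian crossed models are given in [1, 2, 3]. Ascolani and Zanella [4] obtain dimension-free mixing times, from suitable initializations, for two-level models with general likelihoods and exact group updates. Ascolani, Lavenant and Zanella [5] treat strongly log-concave targets, and we use their result in proving Theorem 2. Goyal, Deligiannidis and Kantas [6] assume a Poincaré inequality and derive bounds for coordinate-wise Gibbs samplers that are polynomial in the dimension.

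For heavy-tailed regression and mixed models, stability and geometric ergodicity are studied in [7, 8, 9]. Those results do not give rates that are uniform in $n$ and $p$. Local modes created by isolated outliers in location models are analysed by Reeds [10] and by Agrawal, Grazzi and Roberts [11]. In our lower bounds the modes come from clusters of outliers, which must overcome both the prior and the other observations.

Several devices in the proofs have earlier sources. A convexified posterior is used by Nickl and Wang [12]. Monotonicity of the gradient about the true parameter is used for robust estimation in [13]. The link between Poincaré inequalities and bounds on total variation by Fisher information is from [14]. Iterated coverings of the kind in Lemma 2 appear in [15], and the smoothing in Lemma 4 is the PAC-Bayesian method [16]. Conditioning on a noisy copy of the parameter is the idea behind the proximal sampler, whose convergence under a Poincaré inequality is proved in [17].

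## 3 Crossed effects models

Consider $K$ factors with $p_1,\dots,p_K$ levels, and predictors

$$\eta_j=a^{(0)}+\sum_{k=1}^K a^{(k)}_{i_k[j]}.$$

The effects are a priori independent centered Gaussians, with fixed precisions $\tau_0,\tau_1,\dots,\tau_K>0$. Thus (A2) holds and $p=1+\sum_kp_k$. Constants in this section also depend on $K$ and on the precisions.

Let $E_k$ be the coordinate subspace of factor $k$. Let $e_k$ be the vector that adds $1$ to the intercept and subtracts $1$ from every effect of factor $k$. Local centering [1] uses the blocks $\mathbb Re_1,E_1,\dots,\mathbb Re_K,E_K$. The collapsed Gibbs sampler [2] uses the blocks $\mathbb Re_k+E_k$. In their augmented versions, both cost $O(nK+p)$ per iteration, as in Algorithm 2 of [1].

**Definition 2.** Let $Q^\circ=V+n\,\mathbb E[uu^{\mathsf T}]$, where $u$ is the design vector of a uniformly chosen cell of the contingency table. A design is *$\omega$-regular* if $Q^\circ/\omega\preceq Q\preceq\omega Q^\circ$.

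Two examples are verified in Appendix A.5.

- A two-factor design with balanced levels is $2T_{\rm aux}$-regular. As in [1], $T_{\rm aux}=(1-s_2^2)^{-1}$, where $s_2$ is the second singular value of the normalized co-occurrence matrix.
- For any $K$, a design made of $n$ independent uniform cells is $2$-regular with probability at least $1-2pe^{-cn/p}$.

**Theorem 3.**

*(a) Assume (A1), (A3) and $n\ge n_0$. Let the design be $\omega$-regular, with $n/p\ge C\omega\,m_*(n)$. With probability at least $1-n^{-10}$, the plain local centering and collapsed samplers have $T\le C\omega^2$. For Student-t likelihoods the same holds for their augmented versions, which are therefore scalable when $\omega$ is bounded.*

*(b) Let $K=2$, with at most one observation per cell and exactly $m$ at every level of both factors. Let the likelihood be Student-t with $\nu\ge1$, and let the data come from the model. If $m_0\le m\le c\,m_*(n)$, then with probability at least $1-Ce^{-c\sqrt m}$ both augmented samplers satisfy*

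$$T\ge\exp\left(c\min\left\{m,\frac{\log n}{\log m}\right\}\right). \tag{3}$$

On the designs of part (b) with bounded $T_{\rm aux}$, the two parts locate the threshold up to a constant factor. Under Gaussian errors, local centering and collapsing have bounded relaxation time on these designs for every $m$.

## 4 Nested multilevel models

Here the parameters are attached to the nodes of a tree. Each node $v$ carries a vector $\beta_v$ of fixed dimension, which is Gaussian given its parent. The root has a proper centered Gaussian prior, and the observations at $v$ have predictors $X_v\beta_v$. In the *random intercept model*, each $\beta_v$ is a scalar centered at its parent, the observations sit at the leaves, and their predictor is the value of the leaf.

For Student-t errors, [1] alternates between drawing $z$ and drawing all of $\beta$ by sparse linear algebra. This algorithm, called GMix/SLAwG there, is the augmented sampler with $M=1$. It costs $O(\max\{n,p\})$ per iteration [1, Proposition 3].

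**Theorem 4.** *Consider this sampler with a Student-t likelihood, on any tree, and assume (A2).*

*(a) Assume (A3) and $n\ge n_0$. Suppose that the least-squares leverages of every $X_v$ are at most $c_0/m_*(n)$. With probability at least $1-n^{-10}$, we have $T\le C$, and the sampler is scalable. In the random intercept model it suffices that every leaf has at least $m_*(n)/c_0$ observations.*

*(b) Consider the random intercept model with $m$ observations per leaf, where each leaf has prior variance at least $\sigma^{-2}$ given its parent. Let $\nu\ge1$, and let the data come from the model. If $m_0\le m\le c\,m_*(n)$, then (3) holds with probability at least $1-Ce^{-c\sqrt m}$.*

For fixed hyperparameters and a growing number of observations per leaf, the Cauchy conjecture of [1] therefore holds above the threshold and fails below it.

## 5 Discussion

The order $m_*(n)$ has a simple interpretation. Suppose an effect with $m$ observations moves a distance $R$ from its true value. The data and the prior pull it back with a force of order $m/R+R$, which is weakest at $R=\sqrt m$. A cluster of about $\sqrt m$ outliers at that location can overcome this force. Such a cluster has probability $\exp\{-\Theta(\sqrt m\log m)\}$, so some level contains one when $\sqrt m\log m\lesssim\log n$. Theorem 1 shows that no design of leverage $1/m$ has an obstruction that survives to a larger order of $m$.

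The results have the following limits.

- Hyperparameters are fixed, as in the theory of [1].
- We bound relaxation times. We do not prove a dimension-free bound on burn-in.
- The modes behind (3) may have very little posterior mass, so a simulation need not reveal them.
- For bounded $m$, the bound (3) does not diverge, and we do not decide whether $T$ stays bounded.
- The lower bounds concern augmented samplers. Exact updates of a non-Gaussian conditional can jump between its modes, so plain local centering may have a lower threshold.

## References

[1] O. Papaspiliopoulos, T. Stumpf-Fétizon and G. Zanella. Scalable Bayesian computation for crossed and nested hierarchical models. arXiv:2103.10875.

[2] O. Papaspiliopoulos, G. O. Roberts and G. Zanella. Scalable inference for crossed random effects models. *Biometrika*, 2020.

[3] A. Pandolfi, O. Papaspiliopoulos and G. Zanella. Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

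[4] F. Ascolani and G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.*, 2024.

[5] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[6] A. Goyal, G. Deligiannidis and N. Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258.

[7] O. Papaspiliopoulos and G. O. Roberts. Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.*, 2008.

[8] V. Roy and J. P. Hobert. On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. *J. Multivariate Anal.*, 2010.

[9] R. de la Cruz and N. Humeniy. Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

[10] J. A. Reeds. Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.*, 1985.

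[11] S. Agrawal, S. Grazzi and G. O. Roberts. On micromodes in Bayesian posterior distributions and their implications for MCMC. arXiv:2602.06931.

[12] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, 2024.

[13] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.

[14] A. Guillin, C. Léonard, L. Wu and N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 2009.

[15] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

[16] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[17] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

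[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## Appendix A Proofs

Write $\ell=\log n$, and let $|\cdot|$ denote the Euclidean norm. Besides the inequalities of Hoeffding and Bernstein, we use the following known facts.

**(F1)** (Dual Sudakov inequality [18].) Let $g_1,\dots,g_n$ have norm at most $a$. A Euclidean ball of radius $R$ can be partitioned into at most $\exp(Ca^2R^2\ell/u^2)$ cells of diameter at most $u$ in the seminorm $\max_j|g_j^{\mathsf T}\cdot|$.

**(F2)** (Matrix Bernstein inequality [19].) Let $Y_j$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_j\|\le a$ and $\|\sum_j\mathbb EY_j^2\|\le a$. Then $\mathbb P(\|\sum_jY_j\|>t)\le2d\,e^{-ct^2/a}$ for $t\le1$.

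**(F3)** (Talagrand's inequality [20].) A convex $1$-Lipschitz function of independent variables in $[-a,a]$ exceeds its mean by $t$ with probability at most $e^{-ct^2/a^2}$.

**(F4)** ([21].) A law with an $a$-strongly convex potential has Poincaré constant at most $1/a$. Under it, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-at^2/2}$.

**(F5)** ([5, Corollary 3.7].) Suppose that $w=(w_1,\dots,w_M)$ has a potential with Hessian between $aI$ and $a'I$, where $a>0$. Then $\operatorname{Var}F\le(a'/a)\sum_l\mathbb E\operatorname{Var}(F\mid w_{-l})$.

### A.1 Preliminary estimates

In Sections A.1–A.3 we use $h$ only as an upper bound on the leverages, so we set $h=c_0(\log\ell/\ell)^2$. We will choose a small constant $\alpha$, then $c_0$, then $n_0$. Constants $c,C$ do not depend on these choices unless they carry a subscript $\alpha$.

Change variables to $\theta=Q^{1/2}(\beta-\beta^*)$. Let $X$ have rows $x_j=Q^{-1/2}u_j$, and let $A=Q^{-1/2}VQ^{-1/2}$. Then

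$$X^{\mathsf T}X+A=I,\qquad |x_j|^2\le h,\qquad x_j^{\mathsf T}A^{-1}x_j\le\sigma^2.$$

In particular, $J\theta=(X\theta,A^{1/2}\theta)$ defines an isometry $J$. The posterior is proportional to $e^{-U}$, where

$$U(\theta)=\sum_j\rho(x_j^{\mathsf T}\theta+\varepsilon_j)+\tfrac12|A^{1/2}\theta+\zeta|^2,\qquad \zeta=A^{1/2}Q^{1/2}\beta^*.$$

The vector $\zeta$ is centered Gaussian with covariance at most $BI$, and $\|\nabla^2U\|\le B$. Inequality (2) becomes $\operatorname{Var}_\pi F\le C\,\mathbb E_\pi|\nabla F|^2$.

**Lemma 1.** *We have $\iota:=\mathbb E\psi'(\varepsilon)>0$. There is $b_0>0$ such that, for all real $s$,*

$$s\,\mathbb E\psi(s+\varepsilon)\ge b_0\min\{s^2,1\},\qquad \mathbb EH(s,\varepsilon)^2\le C,\qquad\text{where } H(s,\varepsilon)=\frac{|s|}{1+|s+\varepsilon|}.$$

*Proof.* A symmetric unimodal law is a mixture of uniform laws on intervals $[-a,a]$. Under each of these, $\psi'$ has mean $\psi(a)/a>0$. Hence $\iota>0$. For $s>0$,

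$$\mathbb E\psi(s+\varepsilon)=\int_0^\infty\psi(x)\{f(x-s)-f(x+s)\}\,dx.$$

The term in braces is nonnegative and integrates to $\mathbb P(|\varepsilon|<s)>0$. The left side is thus positive and continuous, and its derivative at zero is $\iota$. Restricting the integral to $[s/2,3s/2]$ bounds it below by $c/s$ for large $s$. Together with oddness, this proves the first inequality.

For the second, $H\le2$ when $|\varepsilon|\le|s|/2$. Elsewhere $f\le4B/s^2$, and $(1+|x|)^{-2}$ is integrable. ∎

For $\delta\in\mathbb R^p$ we always write $\Delta=X\delta$, and similarly with superscripts. Define

$$N(\delta)=\sum_j\min\{\Delta_j^2,1\}+\delta^{\mathsf T}A\delta,\qquad \mathcal S_t=\{\delta:N(\delta)\le t\}.$$

The function $\sqrt N$ is subadditive. We have $\|\Delta\|_\infty^2\le\sigma^2N(\delta)$ and $N(\delta)\le|\delta|^2\le\max\{1,\|\Delta\|_\infty^2\}N(\delta)$. It follows that

$$N(\delta)\ge\min\{|\delta|^2,|\delta|/\sigma\},\qquad N(\delta)\ge\min\{\|\Delta\|_\infty^2,1\}/h. \tag{4}$$

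For the second inequality, shrink $\delta$ if necessary until $\|\Delta\|_\infty\le1$, where $N(\delta)=|\delta|^2$.

**Lemma 2.** *Let $\mathcal N_{t,u}\subset\mathcal S_t$ be a smallest $u$-net of $\mathcal S_t$ for the seminorm $\|\Delta\|_\infty$, and let $u_0=\sigma/\sqrt h$. Then $\log|\mathcal N_{t,u}|\le C\sigma^2t\ell/u^2$. If $u\le u_0$, then also*

$$\log|\mathcal N_{t,u}|\le C\max\{1,u^{-2}\}\,th\ell\,\log(2u_0/u).$$

*Proof.* The first bound is (F1) applied to $A^{1/2}\delta$, with $g_j=A^{-1/2}x_j$. At scale $u_0$ it gives a partition of $\mathcal S_t$ into at most $e^{Cth\ell}$ cells.

Two points of a cell of diameter $u'$ have $N(\delta-\delta')\le4t$, so their Euclidean distance is at most $2\max\{1,u'\}\sqrt t$. By (F1) with $g_j=x_j$, the cell splits into at most $\exp(C\max\{1,u'^{-2}\}th\ell)$ cells of diameter $u'/2$. Repeat until the diameter is at most $u$. ∎

We now construct the reference law. Let $[s]_a$ be the point of $[-a,a]$ closest to $s$. Set

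$$\chi(s)=s-[s]_1,\qquad r=\frac{\iota}{6B}\le\frac16,\qquad \kappa=\frac12\min\left\{\frac\iota2,\frac{b_0r^2}2,1\right\},$$

and require $\alpha\le\min\{r,\kappa/(4B)\}$. With $s=X\theta$, define

$$v_j=\psi([s_j]_r+\varepsilon_j)+B(s_j-[s_j]_r),\qquad \bar v=A^{1/2}\theta+\zeta.$$

Let $\tilde U$ be a potential with gradient $J^{\mathsf T}(v,\bar v)$. Then $\nabla\tilde U=\nabla U$ whenever $\|s\|_\infty\le r$.

Put $d_j=\psi'(\varepsilon_j)-\iota$, and define the event

$$\Omega=\Big\{\big\|\textstyle\sum_jd_jx_jx_j^{\mathsf T}\big\|\le\alpha\Big\}.$$

Applying (F2) on the span of the $x_j$ gives $\mathbb P(\Omega^c)\le2ne^{-c\alpha^2/h}\le n^{-30}$. The slope of $v_j$ in $s_j$ is at least $\iota+d_j-Br$, so $\tilde U$ is $\kappa$-strongly convex on $\Omega$. On this event let $\tilde\pi\propto e^{-\tilde U}$. Below, $\mathbb P$ refers to the data together with a draw $\theta\sim\tilde\pi$.

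**Lemma 3.** *Let $G$ be a fixed linear form of norm at most one in $(\theta,v,\bar v)$. Then $\mathbb P(\Omega,\,|G|>t)\le4e^{-ct^2}$.*

*Proof.* Given the data, $G$ is $C$-Lipschitz in $\theta$. By (F4), it concentrates around its conditional mean $\bar G$.

By (A3), we can write $(\arctan\varepsilon,\zeta)$ as an odd $C$-Lipschitz function of a standard Gaussian vector $\xi$. For $|a|\le1$, the map $x\mapsto\psi(a+\tan x)$ is $3B$-Lipschitz. Hence $(v,\bar v)$ and $\nabla\tilde U$ are $C$-Lipschitz in $\xi$, uniformly in $\theta$.

For $\xi,\xi'\in\Omega$, run the two corresponding Langevin diffusions with the same Brownian motion. Strong convexity shows that their invariant laws are within Wasserstein distance $C|\xi-\xi'|$. So $\bar G$ is $C$-Lipschitz on $\Omega$.

The set $\Omega$ is symmetric and $\bar G$ is odd. Extend $\bar G$ to a $C$-Lipschitz function on the whole space, and take the odd part of the extension. This agrees with $\bar G$ on $\Omega$ and has mean zero, so (F4) for $\xi$ completes the proof. ∎

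### A.2 A uniform monotonicity inequality

Say that observation $j$ is *captured* by $\delta$ if $|\Delta_j|>\ell^{3/4}$ and $H(\Delta_j,\varepsilon_j)>\ell^{1/4}$. Such an observation is an outlier that the displacement $\delta$ nearly fits.

**Lemma 4.** *Let $r^2/h\le t\le2n^3$. With probability at least $1-n^{-35}$, every $\delta\in\mathcal S_t$ satisfies*

$$\sum_{j\text{ captured by }\delta}|\Delta_j|\le\alpha t.$$

*Proof.* Let $R$ range over the numbers $2^i\ell^{3/4}\le\sigma\sqrt t$ with $i\ge0$. Let $Z_R(\delta)$ count the captured observations with $R<|\Delta_j|\le2R$. Each of these satisfies $|\Delta_j+\varepsilon_j|\le u:=2R/\ell^{1/4}$, and hence $|\varepsilon_j|\ge R/2$.

Choose $\delta^R\in\mathcal N_{t,R/4}$ closest to $\delta$, and let $S_R=\{j:R/2\le|\Delta^R_j|\le3R\}$. This set contains the observations counted by $Z_R(\delta)$. Its members satisfy $R/4\le|\Delta_j|\le4R$, so $\sum_R|S_R|\le5t$.

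Fix the net point, and for $\delta'\in\mathbb R^p$ define

$$Z(\delta')=\#\{j\in S_R:\ |\varepsilon_j|\ge R/2,\ |\Delta_j'+\varepsilon_j|\le2u\}.$$

This is a sum of independent indicators, each with mean at most $16Bu/R^2$. With $\lambda=(\log\ell)/8$, we get

$$\mathbb Ee^{\lambda Z(\delta')}\le\exp\big(C|S_R|/(R\ell^{1/8})\big).$$

Let $\Gamma_\delta=\mathcal N(\delta,(u/\sigma)^2A^{-1})$. By Markov's inequality, with probability at least $1-n^{-40}$, all net points satisfy

$$\log\int e^{\lambda Z}d\Gamma_0\le \frac{C|S_R|}{R\ell^{1/8}}+\log|\mathcal N_{t,R/4}|+40\ell .$$

Under $\Gamma_\delta$, each $\Delta_j'$ is within $u$ of $\Delta_j$ with probability at least $1/2$. Thus $\int Z\,d\Gamma_\delta\ge Z_R(\delta)/2$. Also $\mathrm{KL}(\Gamma_\delta\|\Gamma_0)\le\sigma^2t/(2u^2)$. The variational inequality $\int\lambda Z\,d\Gamma_\delta\le\mathrm{KL}(\Gamma_\delta\|\Gamma_0)+\log\int e^{\lambda Z}d\Gamma_0$ now gives, for all $\delta\in\mathcal S_t$ at once,

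$$\frac{\lambda}2RZ_R(\delta)\le\frac{\sigma^2t\,\ell^{1/2}}{R}+\frac{C|S_R|}{\ell^{1/8}}+R\log|\mathcal N_{t,R/4}|+40R\ell .$$

Sum over the $O(\ell)$ values of $R$. The first two terms contribute at most $Ct\ell^{-1/8}$. By Lemma 2, the third contributes at most

$$C\sum_{R\le4u_0}Rth\ell\log\frac{8u_0}R+C\sum_{R>4u_0}\frac{\sigma^2t\ell}R\le Ct\ell\sqrt h .$$

The fourth contributes at most $80\sigma\ell\sqrt t\le Ct\ell\sqrt h$, because $t\ge r^2/h$. Since $\ell\sqrt h=8\lambda\sqrt{c_0}$, we obtain

$$\sum_R2RZ_R(\delta)\le Ct(\sqrt{c_0}+\ell^{-1/8}).$$

This is at most $\alpha t$ for small $c_0$ and large $n$. ∎

With $\chi$ acting coordinatewise, define

$$D(\theta,\delta)=\langle\delta,\nabla U(\theta+\delta)-\nabla U(\theta)\rangle+\langle\chi(\Delta),X\nabla U(\theta)\rangle .$$

Given the data, call $\theta$ *good* if $\|X\theta\|_\infty\le\alpha$ and $D(\theta,\delta)\ge\kappa N(\delta)$ for every $\delta\in\mathbb R^p$.

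**Proposition 1.** $\mathbb P(\Omega,\ \theta\text{ is not good})\le n^{-30}$.

*Proof.* Both $x_j^{\mathsf T}\theta$ and $x_j^{\mathsf T}\nabla\tilde U(\theta)$ are linear forms of norm at most $\sqrt h$ in $(\theta,v,\bar v)$. By Lemma 3 we may assume $\|s\|_\infty\le\alpha$ and $\|X\nabla\tilde U(\theta)\|_\infty\le1$, at a cost in probability of $8ne^{-c\alpha^2/h}$. Then $\nabla U(\theta)=\nabla\tilde U(\theta)$, and

$$D(\theta,\delta)=\sum_j\varphi_j(\Delta_j,s_j)+\delta^{\mathsf T}A\delta-\Lambda(\delta), \tag{5}$$

where

$$\varphi_j(a,s)=a\,\psi(s+a+\varepsilon_j)-[a]_1\psi(s+\varepsilon_j),\qquad \Lambda(\delta)=\langle\chi(\Delta),v-X\nabla\tilde U(\theta)\rangle .$$

The entries of $v-X\nabla\tilde U(\theta)$ are bounded by $2B$.

This vector is the first block of $(I-JJ^{\mathsf T})(v,\bar v)$. Moreover $(\chi(\Delta),0)=J\delta-([\Delta]_1,A^{1/2}\delta)$, and the projection $I-JJ^{\mathsf T}$ annihilates $J\delta$. Therefore

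$$\Lambda(\delta)=-\big\langle([\Delta]_1,A^{1/2}\delta),\,(I-JJ^{\mathsf T})(v,\bar v)\big\rangle. \tag{6}$$

So $\Lambda(\delta)$ is a linear form of norm at most $\sqrt{N(\delta)}$, however large $\Delta$ is. Also, by the mean value theorem and $3Br=\iota/2$,

$$\varphi_j(a,s_j)\ge(\iota/2+d_j)a^2\qquad\text{for }|a|\le2r. \tag{7}$$

*Very small and very large displacements.* If $\|\Delta\|_\infty\le r$, then $\Lambda(\delta)=0$, and (7) gives $D\ge(2\kappa-\alpha)|\delta|^2\ge\kappa N$ on $\Omega$. If $N\ge n^3$, then $|\Delta_j|\le\sigma\sqrt N$ and (5) give $D\ge N-n-Cn\sqrt N\ge N/2$.

*Intermediate displacements.* By (4), every remaining $\delta$ satisfies $t/2\le N(\delta)\le t$ for one of the $O(\ell)$ values $t=2^ir^2/h\le2n^3$, $i\ge1$. Fix such a $t$ and a point $\delta^\circ\in\mathcal N_{t,\alpha}$. Let $S=\{j:|\Delta_j^\circ|>r\}$, so that $|S|\le t/r^2$.

Write $H_j=H(\Delta_j^\circ,\varepsilon_j)$. By (A1), $\varphi_j$ is $C(1+H_j)$-Lipschitz on the set $|a-\Delta_j^\circ|\le\alpha$, $|s|\le\alpha$. On this set it is therefore at least

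$$Y_j:=\varphi_j(\Delta_j^\circ,0)-C\alpha(1+H_j).$$

Let $S'$ consist of the $j\in S$ that are not captured by $\delta^\circ$. We claim that each of the following inequalities fails on $\Omega$ with probability at most $4\exp(-c_\alpha t/\ell^{3/4})$:

$$\Big|\sum_{j\notin S}d_j(\Delta_j^\circ)^2\Big|\le\alpha t,\qquad \Big|\sum_{j\notin S}d_j\Delta_j^\circ x_j\Big|\le\alpha\sqrt t,\qquad |\Lambda(\delta^\circ)|\le\alpha t, \tag{8}$$

$$\sum_{j\in S'}Y_j\ge\frac{b_0r^2}2|S|-\alpha t. \tag{9}$$

The first follows from Hoeffding's inequality. The second follows from (F3), since its left side is convex and $1$-Lipschitz in $(d_j)$, with mean at most $2B\sqrt{ht}$. The third follows from (6) and Lemma 3.

For (9), note that $|Y_j|\le C(1+H_j)$. Lemma 1 gives $\mathbb EY_j^2\le C$ and $\mathbb EY_j\ge b_0r^2-C\alpha$ for $j\in S$. Capture requires $H_j>\ell^{1/4}$, so setting $Y_j$ to zero on capture changes its mean by at most $C\ell^{-1/4}$. The modified variables are independent, have mean at least $b_0r^2/2$, and are bounded by $C\ell^{3/4}$. Bernstein's inequality proves the claim.

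By Lemma 2, $\log|\mathcal N_{t,\alpha}|\le C_\alpha t(\log\ell)^3/\ell=o(t/\ell^{3/4})$. Since $t\ge r^2/h$, also $\ell=o(t/\ell^{3/4})$. Thus (8), (9) and Lemma 4 hold for all $t$ and all net points, outside an event of probability $n^{-31}$.

Now let $\delta^\circ$ be the net point closest to $\delta$, and put $\delta'=\delta-\delta^\circ$. Then $\|\Delta'\|_\infty\le\alpha$ and $|\delta'|^2=N(\delta')\le4t$. Expand

$$\sum_{j\notin S}d_j\Delta_j^2=\sum_{j\notin S}d_j(\Delta_j^\circ)^2+2\Big\langle\sum_{j\notin S}d_j\Delta_j^\circ x_j,\delta'\Big\rangle+\sum_jd_j(\Delta_j')^2-\sum_{j\in S}d_j(\Delta_j')^2 .$$

Each term has absolute value at most $C\alpha t$, by (8), the definition of $\Omega$ and the bound on $|S|$.

For $j$ captured by $\delta^\circ$ we have $\varphi_j(\Delta_j,s_j)\ge-2B|\Delta_j^\circ|$. By Lemma 4, these terms sum to at least $-2B\alpha t$.

The vectors $\chi(\Delta)$ and $\chi(\Delta^\circ)$ differ in at most $2t$ coordinates, each by at most $\alpha$. Hence $|\Lambda(\delta)|\le C\alpha t$.

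Insert these bounds in (5), using (7) outside $S$ and (9) on $S'$. We obtain

$$D(\theta,\delta)\ge\frac\iota2\sum_{j\notin S}\Delta_j^2+\frac{b_0r^2}2|S|+\delta^{\mathsf T}A\delta-C\alpha t\ge(2\kappa-C\alpha)N(\delta).$$

Choosing $\alpha$ small completes the proof. ∎

### A.3 Proof of Theorem 1

Let $Z(\theta)=\sqrt n+|X\theta|+|X\nabla\tilde U(\theta)|$. Lemma 3 gives $\mathbb E[Z^2;\Omega]\le Cn$. Combine this with Proposition 1 and the Cauchy–Schwarz and Markov inequalities. With probability at least $1-n^{-10}$, the data lie in $\Omega$ and satisfy

$$\mathbb E_{\tilde\pi}[Z;\ \theta\text{ not good}]\le1/n. \tag{10}$$

We fix such data for the rest of the proof.

*Step 1: coupling.* Let $q>0$ be smooth and constant outside a compact set, with $\mathbb E_\pi q^2=1$. Put

$$\mu=q^2\pi,\qquad b=2\nabla\log q,\qquad \mathcal E=\mathbb E_\pi|\nabla q|^2.$$

Then $\mathbb E_\mu|b|\le2\sqrt{\mathcal E}$. Run Langevin diffusions $\theta$ and $\theta'$ with drifts $-\nabla\tilde U$ and $-\nabla U+b$, driven by the same Brownian motion. Start them from their invariant laws $\tilde\pi$ and $\mu$. The difference $\delta=\theta'-\theta$ is differentiable in time, with

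$$\dot\delta=-\nabla U(\theta+\delta)+\nabla\tilde U(\theta)+b(\theta').$$

Fix a smooth function $\vartheta$ with bounded derivatives, such that $|\vartheta|\le1$ and $\vartheta(s)=s$ on $[-1/2,1/2]$. Define

$$\Phi=\tfrac12|\delta|^2+\sum_j\chi(\Delta_j)\vartheta(s_j),\qquad s=X\theta .$$

Since $|\chi(a)|\le a^2/4$, we have $|\delta|^2/4\le\Phi\le|\delta|^2$. Each $\chi(\Delta_j)$ is locally Lipschitz in time, so Itô's formula gives the drift of $\Phi$ as

$$\langle\delta,\dot\delta\rangle+\sum_{j:|\Delta_j|>1}\dot\Delta_j\vartheta(s_j)+\sum_j\chi(\Delta_j)\big\{\vartheta''(s_j)|x_j|^2-\vartheta'(s_j)x_j^{\mathsf T}\nabla\tilde U(\theta)\big\}. \tag{11}$$

Suppose first that $\theta$ is good. The first and third terms then sum to $-D(\theta,\delta)+\langle\delta,b\rangle$. The second is at most $\alpha\sqrt N|\dot\delta|$. Because $\psi$ and $\psi'$ are bounded by $B$ and $J$ is an isometry, $|\dot\delta|\le2B\sqrt N+|b|$. Hence (11) is at most $-\kappa N/2+2|\delta||b|$.

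For arbitrary $\theta$, the vector $\dot\delta+A\delta$ has norm at most $CZ+|b|$. The three terms of (11) are then at most

$$|\delta|(CZ+|b|),\qquad \min\{\sqrt n,|\delta|\}(|\delta|+CZ+|b|),\qquad C|\delta|Z,$$

respectively. So (11) is at most $|\delta|(CZ+2|b|)$.

Let $\Psi=\sqrt{1+\Phi}$. By concavity, its drift is at most (11) divided by $2\Psi$. Using (4), the drift of $\Psi$ is thus at most

$$-c\min\{|\delta|^2,1\}+2|b|+CZ\,\mathbb 1\{\theta\text{ not good}\}.$$

The martingale part of $\Psi$ has a bounded integrand. Also, $\Psi$ is nonnegative and initially integrable. Take expectations, average over a long time interval, and use (10). This gives

$$\liminf_{t\to\infty}\mathbb E\min\{|\delta_t|^2,1\}\le C(\sqrt{\mathcal E}+1/n).$$

Let $\mathsf d$ be the Wasserstein distance for the metric $\min\{|\theta-\theta'|,1\}$. We have shown that $\mathsf d(\mu,\tilde\pi)\le C(\mathcal E^{1/4}+n^{-1/2})$. The case $q=1$ and the triangle inequality give the same bound for $\mathsf d(\mu,\pi)$.

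*Step 2: total variation.* Let

$$\hat\theta=\theta+\xi/\sqrt{2B}, \tag{12}$$

where $\xi$ is an independent standard Gaussian vector. The laws of $\hat\theta$ under $\theta\sim\mu$ and under $\theta\sim\pi$ are within $C\,\mathsf d(\mu,\pi)$ in total variation.

Under $\pi$, the potential of $\theta$ given $\hat\theta$ has Hessian between $BI$ and $3BI$. Under $\mu$, this conditional law is reweighted by $q^2$. By the Hellinger bound, the two conditional laws are within

$$\big\{\operatorname{Var}_\pi(q\mid\hat\theta)/\mathbb E_\pi[q^2\mid\hat\theta]\big\}^{1/2}$$

in total variation. The marginal law of $\hat\theta$ under $\mu$ has relative density $\mathbb E_\pi[q^2\mid\hat\theta]$. Average over it, and apply Cauchy–Schwarz and (F4). The result is at most $\sqrt{\mathcal E/B}$. Hence

$$\|q^2\pi-\pi\|_{\rm TV}\le C(\mathcal E^{1/4}+\mathcal E^{1/2}+n^{-1/2}). \tag{13}$$

By truncation and mollification, (13) extends to every locally Lipschitz $q\ge0$ with $\mathbb E_\pi q^2=1$.

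*Step 3: conclusion.* Let $F$ have median zero, and let $q$ be its normalized positive or negative part, when that part is nonzero. Then $q$ vanishes on a set of probability at least $1/2$, so the left side of (13) is at least $1/2$. For $n\ge n_0$ this forces $\mathcal E\ge c$. Adding the two parts gives $\operatorname{Var}_\pi F\le\mathbb E_\pi F^2\le C\,\mathbb E_\pi|\nabla F|^2$. ∎

### A.4 Proof of Theorem 2

We work in the coordinates $\theta$, where the $\Pi_l$ are Euclidean projections.

We begin with a general observation. Suppose that $\theta$ has Poincaré constant $C_1$, and that an observation $O$ has Fisher information about $\theta$ at most $C_2I$. For bounded $G(O)$, put $\bar G=\mathbb E[G\mid\theta]$. The Cramér–Rao inequality gives $|\nabla\bar G|^2\le C_2\operatorname{Var}(G\mid\theta)$. Hence

$$\operatorname{Var}\bar G\le C_1C_2(\operatorname{Var}G-\operatorname{Var}\bar G).$$

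The squared maximal correlation between $\theta$ and $O$ is thus at most $C_1C_2/(1+C_1C_2)$. Equivalently,

$$\operatorname{Var}F(\theta)\le(1+C_1C_2)\,\mathbb E\operatorname{Var}(F\mid O). \tag{14}$$

Taking $O=\hat\theta$ from (12) and using (2), we get $\operatorname{Var}_\pi F\le C\,\mathbb E\operatorname{Var}(F\mid\hat\theta)$.

Fix $\hat\theta$, and let $\hat U$ be the conditional potential. Define $S(w)=\sum_lw_l$ on $W_1\times\dots\times W_M$. Since $SS^{\mathsf T}=\sum_l\Pi_l$, the nonzero eigenvalues of $S^{\mathsf T}S$ lie in $[g,M]$. Give $w$ the potential

$$\hat U(Sw)+\tfrac12Bg\,|\Pi_{\ker S}w|^2 .$$

Its Hessian lies between $BgI$ and $3BMI$, and $Sw$ has the law of $\theta$ given $\hat\theta$. Moreover, $w_{-l}$ determines $Sw\bmod W_l$. Therefore (F5) gives

$$\operatorname{Var}_\pi F\le\frac{CM}g\sum_l\mathbb E\operatorname{Var}(F\mid\theta\bmod W_l,\ \hat\theta). \tag{15}$$

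Let $P_l$ be the conditional expectation that corresponds to update $l$. For the plain sampler, dropping $\hat\theta$ from the conditioning in (15) yields

$$\operatorname{Var}F\le\frac{C_M}g\sum_l\|F-P_lF\|^2. \tag{16}$$

For the augmented sampler, draw $z$ independently of $\hat\theta$ given $\theta$. Its Fisher information is at most $\frac{\nu+1}{2\nu}X^{\mathsf T}X\preceq CI$. Given $\hat\theta$ and $\theta\bmod W_l$, the law of $\theta$ has Poincaré constant at most $1/B$. Apply (14) with $O=z$ to each term of (15), and then drop $\hat\theta$. This proves (16) for functions of $\theta$.

For a function $F(\theta,z)$, let $P_0F=\mathbb E[F\mid\theta]$. We have

$$\operatorname{Var}F=\|F-P_0F\|^2+\operatorname{Var}P_0F,\qquad \|(I-P_l)P_0F\|\le\|F-P_lF\|+\|F-P_0F\|.$$

So (16) holds for all $F$, with $l=0$ included in the sum.

Finally, let $F_0=F$ have mean zero, and let $F_1,F_2,\dots$ be its successive images under the projections that compose $P$. By orthogonality,

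$$\|F\|^2-\|PF\|^2=\sum_i\|F_{i-1}-F_i\|^2.$$

Some $F_i$ lies in the range of $P_l$, so $\|F-P_lF\|\le\sum_i\|F_{i-1}-F_i\|$ for every $l$. The sum in (16) is therefore at most $(M+1)^2(\|F\|^2-\|PF\|^2)$. This gives $1-\|P\|^2\ge g/C_M$, as required. ∎

### A.5 Proofs of Theorems 3(a) and 4(a)

*Crossed models.* By symmetry, $u^{\mathsf T}(Q^\circ)^{-1}u$ is the same for all cells. It equals $\operatorname{tr}\{(Q^\circ)^{-1}\mathbb E uu^{\mathsf T}\}\le p/n$. Hence $h\le\omega p/n$, and Theorem 1 applies. By Theorem 2, it remains to show $g\ge c/\omega^2$.

The number $1/g$ is the least constant such that every $a$ has a decomposition $a=\sum_lw_l$, with $w_l\in W_l$ and $\sum_l|w_l|_Q^2\le|a|_Q^2/g$. Replacing $Q$ by $Q^\circ$ changes it by a factor of at most $\omega^2$.

Write $a^{(k)}=\bar a_k\mathbf 1_k+r_k$, where $\mathbf 1_k\in E_k$ is the vector of ones and $r_k\in E_k$ sums to zero. Put $s=a^{(0)}+\sum_k\bar a_k$. Then

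$$|a|_{Q^\circ}^2=\tau_0(a^{(0)})^2+ns^2+\sum_k\tau_kp_k\bar a_k^2+\sum_k(\tau_k+n/p_k)|r_k|^2, \tag{17}$$

and

$$a=\sum_kr_k+s\mathbf 1_1+se_1-\sum_k\bar a_ke_k .$$

Each summand lies in a block of either sampler. We have $|e_k|_{Q^\circ}^2\le Cp_k\le Cn$ and $|\mathbf 1_1|_{Q^\circ}^2\le Cn$. By (17), the squared norms of the summands add up to at most $C|a|_{Q^\circ}^2$. This proves Theorem 3(a).

We also verify the two examples after Definition 2. For two balanced factors, $|a|_Q^2$ differs from (17) only by a cross term between $r_1$ and $r_2$. Its absolute value is at most $s_2\sum_k(n/p_k)|r_k|^2$, and $1-s_2\ge1/(2T_{\rm aux})$. For independent uniform cells, apply (F2) to the centered versions of $(Q^\circ)^{-1/2}u_ju_j^{\mathsf T}(Q^\circ)^{-1/2}$, whose norms are at most $p/n$.

*Nested models.* If observation $j$ sits at node $v$, then

$$u_j^{\mathsf T}Q^{-1}u_j=\sup_\beta\frac{(u_j^{\mathsf T}\beta)^2}{\beta^{\mathsf T}Q\beta}\le\sup_{\beta_v}\frac{(X_v\beta_v)_j^2}{|X_v\beta_v|^2}.$$

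The right side is the least-squares leverage of $j$ in $X_v$. It equals $1/m$ for an intercept with $m$ observations. Apply Theorems 1 and 2 with $M=g=1$. ∎

### A.6 Proofs of Theorems 3(b) and 4(b)

A *group* is the set of observations at a leaf, or at a level of the first factor. There are $G=n/m$ disjoint groups. Put

$$R=\sqrt m,\qquad k=\lfloor c_1\min\{m,\ell/\log m\}\rfloor,$$

where $c_1\le1/2$ is small. Let $L$ be a large constant, chosen at the end. Once $L$ is fixed, taking $m_0$ large and $m/m_*(n)$ small ensures $k\ge L^2\sqrt m$. The constants $C$ below do not depend on $L$.

*Step 1: clusters of outliers.* In each group fix disjoint subsets $\mathcal J_+,\mathcal J_-$ of size $k$. Call the group *marked* if $|\varepsilon_j\pm R|\le1$ on $\mathcal J_\pm$ and $|\varepsilon_j|\le R/2$ on the rest of the group. In the crossed case, require also that the true effect of the level lies in $[-1,1]$.

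Groups are marked independently. Since $\nu\ge1$, the probability of being marked is

$$q\ge c\,(cR^{-\nu-1})^{2k}(1-C/R)^m\ge e^{-Ck\log m}\ge G^{-1/2},$$

provided $c_1$ is small.

*Step 2: the likelihood of a marked group.* Write the residuals of the group as $\eta_j-y_j=t+w_j+\varepsilon_j$.

- In the nested case, $t$ is the value of the leaf minus its true value, and $w=0$.
- In the crossed case, $t$ is $a^{(0)}+a_i^{(1)}$ minus its true value. The $w_j$ are the corresponding differences for $m$ distinct levels of the second factor.

Let $w_+$ be the restriction of $w$ to $\mathcal J_+$. Define

$$\mathrm{core}=\{|t-R|\le1\},\qquad \mathrm{edge}=\{L\le|t-R|\le L+1\}.$$

For $a\ge R/2$ and all $u$, (A1) gives $|\rho(a+u)-\rho(a)|\le C(1+u^2)/R$. We apply this with $a=R+\varepsilon_j$ for each $j$ in the group outside $\mathcal J_+$. On the edge, all but at most $4|w_+|^2/L^2$ members of $\mathcal J_+$ have residuals of size at least $L/4$.

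Let $\mathcal K=\exp\{-\sum_j\rho(t+w_j+\varepsilon_j)\}\le1$ be the likelihood of the group, and let $\mathcal K_0=\exp\{-\sum_{j\notin\mathcal J_+}\rho(R+\varepsilon_j)\}$. For large $L$ we obtain

$$\begin{aligned}\mathcal K&\ge\mathcal K_0\exp\{-C(k+|w_+|^2+|w|^2/R)\}&&\text{on the core},\\ \mathcal K&\le\mathcal K_0\exp\{Ck+C|w|^2/R+|w_+|^2/(32\sigma^2)-k\rho(L/4)\}&&\text{on the edge}.\end{aligned} \tag{18}$$

*Step 3: the other observations.* Let $\mu$ be the posterior given the observations outside the group, so that $\pi\propto\mathcal K\mu$. We exhibit an event of probability at least $1-Ce^{-ck}$ that is independent of whether the group is marked. On this event, a marked group will satisfy

$$\pi(\mathrm{edge})\le e^{Ck-k\rho(L/4)}\,\pi(\mathrm{core}). \tag{19}$$

*Nested case.* The density $\phi$ of $t$ under $\mu$ is a convolution with a Gaussian of variance at least $\sigma^{-2}$. Hence $\phi<\sigma$ and $(\log\phi)''\ge-\sigma^2$. These two bounds imply

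$$|(\log\phi)'|^2\le2\sigma^2\log(\sigma/\phi). \tag{20}$$

Given the outside observations, the true value of the leaf has the law that $\mu$ assigns to the leaf. It is marginally Gaussian with variance at most $\sigma^2$. Splitting according to whether it lies in $[-m,m]$ gives

$$\mathbb P(\phi(0)<e^{-m})\le2me^{-m}+2e^{-m^2/(2\sigma^2)}.$$

By (20), $\sqrt{\log(\sigma/\phi)}$ is $\sigma$-Lipschitz. So on the event $\phi(0)\ge e^{-m}$, we have $|(\log\phi)'|\le CR$ on $[-2R,2R]$. Thus $\phi$ varies by a factor of at most $e^{CLR}\le e^{Ck}$ over the core and the edge, and (18) gives (19).

*Crossed case.* Averaged over the data, both a draw from $\mu$ and the true parameter follow the prior. By Cauchy–Schwarz,

$$\mathbb E\,\mathbb E_\mu e^{|w|^2/(16\sigma^2)}\le2^{m/2},\qquad \mathbb E\,\mathbb E_\mu e^{|w_+|^2/(16\sigma^2)}\le2^{k/2}.$$

A regular bipartite graph has a perfect matching. Given the intercept, the $G-1$ matched observations outside the group are i.i.d. and symmetric about it. Their median is within $1$ of the true intercept with probability at least $1-2e^{-cG}$. The same holds for an intercept drawn from $\mu$, which has the same joint law with these observations. Let $\mathcal A$ be the set where the intercept is within $2$ of its true value.

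The inequalities of Jensen, Cauchy–Schwarz and Markov now show that, with probability at least $1-Ce^{-ck}$,

$$\mu(\mathcal A^c)\le e^{-cG},\qquad \mu\big(|w_+|^2\le Ck,\ |w|^2\le Cm\big)\ge\tfrac34,\qquad \mathbb E_\mu e^{C|w|^2/R+|w_+|^2/(32\sigma^2)}\le e^{C'k}.$$

This event involves neither the errors of the group nor its true effect.

Under $\mu$, the effect of the group follows its prior, independently of the other parameters. On $\mathcal A$, the conditional law of $t$ given those parameters is therefore $\mathcal N(t_0,\tau_1^{-1})$ with $|t_0|\le3$. On the core and the edge, its density is within a factor $e^{Ck}$ of $e^{-\tau_1R^2/2}$. Integrating (18) over $\mathcal A$ gives the ratio in (19).

The set $\mathcal A^c$ adds at most $e^{-cG}$ to the unnormalized mass of the edge. This is negligible, since the core has unnormalized mass at least $e^{-Cm\log m}$ and $m\le\ell^2$. So (19) holds in this case too.

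*Step 4: a slow function.* Choose $L$ so that the factor in (19) is at most $e^{-k}$. The same argument applies at $-R$, with $\mathcal J_-$ in place of $\mathcal J_+$.

At least $Gq/2$ groups are marked, except with probability $e^{-\sqrt G/8}$. The expected number of marked groups for which the events of Step 3 fail is at most $CGqe^{-ck}$. So with probability at least $1-Ce^{-ck}$, some group satisfies (19) at both $R$ and $-R$.

The sets $\{|t\mp R|\le L+1\}$ are disjoint, so one of them has posterior probability at most $1/2$. Say it is the one at $R$. Let $F$ be the $1$-Lipschitz function of $t$ that equals $1$ for $|t-R|\le L$ and $0$ for $|t-R|\ge L+1$. Then $\operatorname{Var}_\pi F\ge\pi(\mathrm{core})/2$.

Given $z$, the variable $t$ is Gaussian with variance at most $\sigma^2$. By (F4),

$$\mathbb E\operatorname{Var}(F\mid z)\le\sigma^2\pi(\mathrm{edge})\le2\sigma^2e^{-k}\operatorname{Var}_\pi F .$$

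The update of $z$ leaves $F$ unchanged. Every other update conditions on $z$, so $\|F-P_lF\|^2\le\mathbb E\operatorname{Var}(F\mid z)$. Telescoping gives

$$\|F-PF\|\le M\sqrt2\,\sigma e^{-k/2}\sqrt{\operatorname{Var}_\pi F}.$$

Since $M\le4$, this proves (3).

The same function satisfies $\mathbb E_\pi[\nabla F^{\mathsf T}Q^{-1}\nabla F]\le\sigma^2\pi(\mathrm{edge})$. The best constant in (2) is therefore at least $e^k/(2\sigma^2)$, although $h\le1/m$ in the nested model. Hence the order of the leverage condition in Theorem 1 cannot be improved. ∎
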